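# Sharp Bounds on Pathway Effects When Treatment Changes Few Trajectories

Claude

*Autonomous unpublished manuscript*

## Abstract

Targeted effects in multi-state models compare hypothetical processes that take the hazard of each transition from one of two trial arms. We ask how large these effects can be if treatment changes the trajectory of at most a fraction $\delta$ of patients. The total effect is then at most $\delta$, but no constant multiple of $\delta$ bounds the targeted effects. We prove that any two hypothetical processes are within $\delta\log(e/\delta)$ in total variation, and that a transition-, event-, or path-targeted effect is at most $(\delta/2)\{3-\log(2\delta)\}$ for $\delta\le1/2$. We also find the exact upper and lower limits of a counterfactual cumulative incidence given $\delta$ and the incidences in the two arms. The bounds hold for any number of states, any length of follow-up, and any dependence on the history, and they are sharp with four states. For example, a drug that affects 1% of patients and changes nobody's time of death can have a path-targeted effect on mortality of 3.45 percentage points, but not 3.46. Shapley averaging does not remove the logarithm, which also governs the worst-case bias from misrecorded trajectories.

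## 1 Introduction

A drug can act on a survival endpoint through several intermediate events. A multi-state model offers a direct way to separate these actions: take the hazards of some transitions from the treated arm, take the rest from the control arm, and compute the resulting incidence. Deng et al. (2026) use this construction to define transition-, event-, and path-targeted effects, which they identify and estimate efficiently. Their example is the LEADER trial, in which a patient starts in state O and may have a cardiovascular event (E), a microvascular event (M), or both in either order before death (D). Suppose that a drug in such a trial changes the course of only 1% of patients. Its total effect on mortality is at most one percentage point. How large can its effect along O→M→E→D be?

The difficulty is that hazards are ratios over risk sets, and a few affected patients can dominate a depleted risk set (Hernán, 2010). Interventional effects are already known to depart from mechanistic ones. Miles (2023) showed that they violate the sharp null criterion, a limitation that Deng et al. acknowledge. Levis and Bonvini (2026) gave an example in which they fall outside the sharp bounds for natural effects, and Le et al. (2026) bounded the difference between recanting-twin and natural effects. These results do not relate the size of an interventional effect to the number of patients affected. The best previous bound we know that is free of the graph and the cumulative hazards comes from communication complexity. The cut-and-paste and Pythagorean lemmas of Bar-Yossef et al. (2004) control the Hellinger distance between hybrid laws, and they give a bound of order $\sqrt\delta$.

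Our contributions are threefold. First, we determine the largest possible distance between two hypothetical laws. Second, we determine the limits of a counterfactual incidence given the incidences in the arms, and hence the largest targeted effect. Both results are sharp in the state structure of LEADER. Third, we obtain the worst-case size of Shapley effects and the worst-case bias from misrecorded trajectories, each with its exact leading constant.

The proofs use Burkholder's (1984) method of special functions. The closest analytic result is the logarithmic inequality of Bañuelos and Osękowski (2015) for transforms of bounded martingales. When two regimes disagree on every transition, our special function reduces to the first two pieces of theirs, up to a change of variables and an affine term. General pairs of regimes involve four likelihoods with no algebraic relation among them, and the main step is to construct a function for that setting.

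## 2 Targeted Effects and the Affected Fraction

### 2.1 Notations and Estimands

We keep the notation of Deng et al. (2026). States and transitions form a finite directed graph $(\mathcal G,\mathcal E)$, and a trajectory visits each state at most once. Let $W$ be the baseline covariates and $\overline X^a$ the potential trajectory on $[0,t^*]$ under treatment $a\in\{0,1\}$. Let $\lambda^a_{kg}(t)$ be the hazard of the transition $(k,g)$ given $W$ and the history before $t$. It is zero when the patient is not at risk.

A regime $\overline a\in\{0,1\}^{\mathcal E}$ gives the transition $(k,g)$ the hazard $\lambda_{kg}^{a_{kg}}$. Let $P^{\overline a}$ be the resulting joint law of $W$ and the trajectory. The constant regimes give the laws $P^0$ and $P^1$ of the two arms. With $N_{kg}$ counting transitions from $k$ to $g$, the density of $P^{\overline a}$ is

$$
p^{\overline a}=\prod_{(k,g)\in\mathcal E}\Big[\exp\Big\{-\int_0^{t^*}\lambda_{kg}^{a_{kg}}(t)\,dt\Big\}\prod_{t:\,dN_{kg}(t)=1}\lambda_{kg}^{a_{kg}}(t)\Big]\tag{1}
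$$

with respect to a measure that does not depend on $\overline a$ (Andersen et al., 1993, Section II.7). Integrals of densities are taken with respect to this measure. Equation (1) gives the cut-and-paste identity

$$
p^{\overline a}\,p^{\overline1-\overline a}=p^0p^1.\tag{2}
$$

Let $F_j^{\overline a}(t)$ be the probability under $P^{\overline a}$ of reaching state $j$ by time $t$. We fix $j$ and $t$ and write $F^{\overline a}$. If $\overline a$ is the indicator of $\mathcal S\subseteq\mathcal E$, the targeted effects with the control and the treated reference are

$$
\tau^{\mathcal S}(0)=F^{\overline a}-F^0,\qquad \tau^{\mathcal S}(1)=F^1-F^{\overline1-\overline a}.
$$

The set $\mathcal S$ may be one transition, all transitions into an event, or all transitions along a path.

### 2.2 The Affected Fraction

Write $d(P,Q)=\sup_B|P(B)-Q(B)|$ for the total variation distance.

**Assumption 1 (Positivity).** Along every trajectory, the cumulative hazards over $[0,t^*]$ are finite in both arms, and $\lambda^0_{kg}(t)>0$ if and only if $\lambda^1_{kg}(t)>0$.

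**Assumption 2 (Affected fraction).** $d(P^0,P^1)\le\delta$ for a given $\delta\in(0,1)$.

Assumption 1 makes all the laws $P^{\overline a}$ mutually absolutely continuous. It places no bound on hazard ratios or weights. Assumption 2 holds whenever $\mathrm P(\overline X^1\ne\overline X^0)\le\delta$. This implication is valid for every choice of $W$, including one that contains an unmeasured baseline frailty. Censoring plays no role, because our results concern the estimands.

**Remark 1 (Cure model).** Consider two competing causes, each with unit hazard under control, and a treatment that cures a fraction $\delta$ of patients and leaves the others unchanged. With $s=e^{-2t}$, each treated hazard is $(1-\delta)s/\{\delta+(1-\delta)s\}$. As follow-up grows, the total effect on the incidence of cause 1 tends to $-\delta/2$. The effect of switching only the hazard of cause 1 tends to

$$
\frac{1-\delta}{2}\int_0^1\sqrt{\frac{s}{\delta+(1-\delta)s}}\,ds-\frac12
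=-\frac{\delta}{2\sqrt{1-\delta}}\log\frac{1+\sqrt{1-\delta}}{\sqrt\delta},
$$

which is asymptotic to $-(\delta/4)\log(1/\delta)$. At $\delta=0.01$, it is three times the total effect.

## 3 Sharp Bounds

### 3.1 Contrasts Between Arbitrary Regimes

**Theorem 1 (Distance between regimes).** *Under Assumptions 1 and 2, any two regimes satisfy*

$$
d(P^{\overline a},P^{\overline a^*})\le\delta\log(e/\delta).\tag{3}
$$

The proof is in Supplementary Material A.2. The bound applies to every endpoint and every time. For comparison, identity (2) shows that complementary regimes have the same Hellinger affinity as the two arms, which gives only $\sqrt{\delta(2-\delta)}$.

### 3.2 Transition-, Event-, and Path-Targeted Effects

A targeted effect compares a regime with an arm, and a smaller bound is available. For $\alpha\in[0,1]$ and $0<r\le1$, let

$$
\delta_r=\delta+\frac\delta2\log\frac1r,\qquad z_r=\min(1,\alpha+\delta_r),\qquad R_\delta(\alpha)=\inf_{0<r\le1}\{z_r+rz_r(1-z_r)\}.
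$$

**Theorem 2 (Limits of a counterfactual incidence).** *Under Assumptions 1 and 2, $P^{\overline a}(B)\le R_\delta\{P^b(B)\}$ for every regime $\overline a$, event $B$, and arm $b$. In particular,*

$$
1-R_\delta\{1-\max(F^0,F^1)\}\le F^{\overline a}\le R_\delta\{\min(F^0,F^1)\},\tag{4}
$$

*and every targeted effect satisfies*

$$
|\tau^{\mathcal S}(b)|\le\Psi(\delta):=\begin{cases}\dfrac\delta2\{3-\log(2\delta)\},&\delta\le1/2,\\[4pt] \delta(2-\delta),&\delta>1/2.\end{cases}\tag{5}
$$

The proof is in Supplementary Material A.3.

**Remark 2 (Other hybrid laws).** The proofs allow $a_{kg}$ to depend predictably on time, covariates, and history. They also cover discrete-time g-formulas that take each conditional distribution from one of two mutually absolutely continuous laws, such as those for separable effects (Stensrud et al., 2022). For a finite two-party protocol with transcript law $P_{xy}$ on inputs $(x,y)$, Theorem 1 shows that $d(P_{00},P_{11})\le\delta$ implies $d(P_{01},P_{10})\le\delta\log(e/\delta)$, for any number of rounds. Positivity is obtained there by adding vanishing noise to each message.

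### 3.3 Sharpness

Consider the states O, E, M, D with the transitions OE, OM, OD, EM, ME, ED, MD, and take death by $t^*$ as the endpoint.

**Theorem 3 (Sharpness).** *Let $\overline a$ assign the treated hazards to the path O→M→E→D, and fix $\delta\in(0,1)$. Each of the following is approached arbitrarily closely by trials without covariates that satisfy Assumption 1 and $\mathrm P(\overline X^1\ne\overline X^0)\le\delta$:*

1. *$F^{\overline a}-F^{\overline1-\overline a}=\delta\log(e/\delta)$, with any prescribed total effect in $[-\delta,\delta]$;*
2. *equality in either bound of (4), with any prescribed $F^0,F^1\in[0,1]$ such that $|F^1-F^0|\le\delta$;*
3. *$F^{\overline a}-F^0=\Psi(\delta)$.*

*In (3), and in (1) when the total effect is zero, the trials can be chosen so that treatment changes no patient's time of death.*

The proof is in Supplementary Material A.4. In the construction for part (3), the drug only prevents E in a fraction $\delta$ of patients, who then experience M and survive either way. These survivors dilute the risk set of E in one arm and that of M in the other. In both states, the regime combines an undiluted hazard of death with a diluted competing hazard. Each halving of the risk set adds a term of order $\delta$ to the effect, until the risk set is itself of order $\delta$. The transition O→E, on which the drug acts, does not belong to the targeted path.

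### 3.4 Shapley Effects and Misrecorded Trajectories

Partition $\mathcal E$ into groups. The Shapley effect $\phi^{\mathcal S}$ of a group $\mathcal S$ is the change in incidence when $\mathcal S$ is switched, averaged over all orders of switching the groups (Deng et al., 2026, Supplementary Material A.3).

**Corollary 1 (Shapley effects).** *Under Assumptions 1 and 2, for any number of groups,*

$$
|\phi^{\mathcal S}|\le\delta\log(e/\delta),\qquad |\phi^{\mathcal S}-\tau^{\mathcal S}(0)|\le4\delta,\qquad |\tau^{\mathcal S}(1)-\tau^{\mathcal S}(0)|\le4\delta.
$$

*The supremum of $|\phi^{\mathcal S}|$ over all trials and partitions is $(\delta/2)\log(1/\delta)+O(\delta)$. With two groups, it is exactly $\delta+(\delta/2)\log(1/\delta)$.*

The logarithmic term is thus common to both references and to the Shapley effect.

Theorem 2 also applies when the arms are far apart. Suppose that recording errors change the law of the treated arm from $P^1$ to $\widetilde P^1$, leaving the law of $W$ unchanged. Let $\widetilde P^{\overline a}$ be the hypothetical law built from $P^0$ and $\widetilde P^1$.

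**Corollary 2 (Bias from misrecording).** *Suppose that the pairs $(P^0,P^1)$ and $(P^1,\widetilde P^1)$ satisfy Assumption 1. If $d(P^1,\widetilde P^1)\le\varepsilon$, $p^{\overline a}\le Cp^1$, and $0<C\varepsilon\le1/2$, then*

$$
d(P^{\overline a},\widetilde P^{\overline a})\le\frac{C\varepsilon}{2}\Big(3+\log\frac{2}{C\varepsilon}\Big).
$$

*For each $C\ge1$, this bound cannot be lowered by more than $C\varepsilon\log2$.*

Bounded weights therefore do not make the bias linear in the error rate. The proofs of both corollaries are in Supplementary Material A.5.

## 4 Numerical Illustration

Table 1 evaluates the bounds. Its second column uses a control risk of 10.86%, the 54-month placebo mortality that Deng et al. (2026) estimate in LEADER. The values of $\delta$ are illustrative and are not estimates for that trial.

**Table 1.** Sharp bounds in percentage points. The last column is the Hellinger bound for complementary regimes.

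| $\delta$ | Limits of $\tau^{\mathcal S}(0)$ when $F^0=10.86\%$ | Any targeted effect | Any contrast | $\sqrt{\delta(2-\delta)}$ |
|---|---|---|---|---|
| 0.1% | −0.41, 0.41 | 0.46 | 0.79 | 4.47 |
| 1% | −2.87, 3.07 | 3.46 | 5.61 | 14.11 |
| 5% | −8.66, 12.18 | 13.26 | 19.98 | 31.22 |

## 5 Discussion

Exchanging hazards between similar arms is stable in a uniform sense. However many states the model has, all of its hypothetical laws lie within $\delta\log(e/\delta)$ of each other. The stability is not linear, and a targeted effect can exceed the proportion of patients on whom the drug has any effect at all. It should therefore not be read as a net proportion of patients saved or harmed through a pathway.

The extremal trials deplete some risk sets almost completely, so our results do not suggest that the LEADER estimates are amplified. The concern is greater when nearly all patients leave a state during follow-up, as in cure models with long observation. The fraction $\mathrm P(\overline X^1\neq\overline X^0)$ is not identified, but the bounds need only $d(P^0,P^1)$, which is identified whenever the hazards are. We have not studied its estimation. For Shapley effects with more than two groups, the exact $O(\delta)$ term remains open.

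## Supplementary Material A: Proofs of theoretical results

### A.1 A supermartingale lemma

Call $U:(0,\infty)^4\to\mathbb R$ *admissible* if it is continuous and homogeneous of degree one, satisfies $|U(z)|\le K\|z\|_1$ for some $K$, and

$$
h\mapsto U(z_1,\,hz_2,\,h^{i}z_3,\,h^{i^*}z_4)\tag{S1}
$$

is concave on $(0,\infty)$ for every $z$ and all $i,i^*\in\{0,1\}$. Rescaling the coordinates by positive constants preserves admissibility.

**Lemma S1.** *Under Assumption 1, every admissible $U$ satisfies $\int U(p^0,p^1,p^{\overline a},p^{\overline a^*})\le U(1,1,1,1)$.*

*Proof.* Write $\circ$ for the coordinatewise product. Averaging $U(v\circ z)$ over a smooth density of $v$ supported near $(1,1,1,1)$ gives a smooth admissible function. By dominated convergence, we may therefore assume that $U$ is smooth. Adding $K\|z\|_1$ raises both sides by $4K$, so we may also assume that $U\ge0$.

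Let $Z_t$ be the vector of likelihood ratios of the four laws with respect to $P^0$ on the history up to $t$, so that $Z_0=(1,1,1,1)$. For each transition, put $h=\lambda^1_{kg}/\lambda^0_{kg}$, with $0/0=1$, and $\vartheta_{kg}=(1,h,h^{a_{kg}},h^{a^*_{kg}})$. Let $dM_{kg}=dN_{kg}-\lambda^0_{kg}\,dt$. By (1), $dZ=\sum_{k,g}(\vartheta_{kg}\circ Z_--Z_-)\,dM_{kg}$. Hence

$$
\begin{aligned}
dU(Z)={}&\sum_{k,g}\{U(\vartheta_{kg}\circ Z_-)-U(Z_-)\}\,dM_{kg}\\
&+\sum_{k,g}\{U(\vartheta_{kg}\circ Z)-U(Z)-\nabla U(Z)\cdot(\vartheta_{kg}\circ Z-Z)\}\lambda^0_{kg}\,dt.
\end{aligned}
$$

Each path of $Z$ is bounded and $\lambda^0_{kg}+\lambda^1_{kg}$ is integrable along it, so the first sum is a local martingale under $P^0$. The argument in (S1) is affine in $h$, so concavity makes the second sum nonpositive. Thus $U(Z)$ is a nonnegative local supermartingale, and $\mathrm E^0U(Z_{t^*})\le U(Z_0)$. By homogeneity, this is the claim. $\square$

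In discrete time, each step multiplies $Z$ by a vector of the same form, in which $h$ has conditional mean one. The lemma then follows from Jensen's inequality, as required for Remark 2.

### A.2 Proof of Theorem 1

**Step 1: the special function.** For $(p_0,p_1,q_0,q_1)\in(0,\infty)^4$, let

$$
x=\tfrac12\log(p_0/p_1),\qquad y=\tfrac12\log(q_0/q_1),\qquad L=\sqrt{p_0p_1/(q_0q_1)}.
$$

Let $\ell(t)=\log\coth(t/2)$, with $\ell(0)=\infty$. This function is a decreasing involution of $(0,\infty)$, and

$$
\sinh\ell(t)=\frac1{\sinh t},\qquad\cosh\ell(t)=\coth t,\qquad\ell'(t)=-\frac1{\sinh t}.
$$

Define $U=\sqrt{q_0q_1}\,u$, where

$$
u=\begin{cases}\cosh y\cosh L-\cosh x\sinh L,&L\le\ell(|x|+|y|)\quad\text{(inner region)},\\ \sinh|y|+\{\ell(|x|+|y|)-L\}\sinh|x|,&L>\ell(|x|+|y|)\quad\text{(outer region)}.\end{cases}
$$

To compare the two formulas, take $x,y\ge0$ with $x+y>0$ and put

$$
\gamma(v)=\cosh y\cosh v-\cosh x\sinh v-(L-v)\sinh x.
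$$

The inner formula is $\gamma(L)$. The outer formula is $\gamma\{\ell(x+y)\}$, because $\cosh y\cosh(x+y)-\cosh x=\sinh y\sinh(x+y)$. Moreover,

$$
\gamma'\{\ell(t)\}=\frac{\cosh y-\cosh(t-x)}{\sinh t}.\tag{S2}
$$

Thus $\gamma$ is nonincreasing on $[0,\ell(x+y)]$, and in both regions

$$
\sinh y-L\sinh x\le\gamma\{\ell(x+y)\}\le u\le\gamma(0)\le\cosh y.
$$

At $x=y=0$, we have $u=e^{-L}\in(0,1)$. Therefore

$$
\tfrac12|q_0-q_1|-\tfrac12|p_0-p_1|\le U\le\tfrac12(q_0+q_1).\tag{S3}
$$

So $U$ is continuous, homogeneous, and of linear growth.

**Step 2: reduction of (S1).** The function $U$ is symmetric in $(p_0,p_1)$ and in $(q_0,q_1)$. Also, $hf(1/h)$ is concave whenever $f$ is, which reduces the case $i=i^*=1$ to concavity in $p_0$. It suffices to prove concavity in $h$ of

$$
\text{(i) }\ U(hp_0,p_1,hq_0,q_1),\qquad\qquad\text{(ii) }\ U(hp_0,p_1,q_0,q_1).
$$

Both functions are piecewise analytic, with three kinds of junction.

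- On the boundary between the regions, (S2) gives $\gamma'\{\ell(|x|+|y|)\}=0$. The two formulas differ by $O[\{L-\ell(|x|+|y|)\}^2]$ and the inner formula is smooth, so there is no corner.
- At $y=0$ in the outer region, $x\ne0$. The derivative of $u$ in $|y|$ is $\cosh y-\sinh|x|/\sinh(|x|+|y|)=0$, so there is no corner.
- At $x=0$ in the outer region, $y\ne0$. The derivative of $u$ in $|x|$ is $\ell(|y|)-L<0$, so the corner is concave.

It remains to check the second derivatives on the pieces.

**Step 3: direction (i).** Put $h=e^{2t}$. Then $(x,y,L)$ becomes $(x+t,y+t,L)$ and $\sqrt{q_0q_1}$ is multiplied by $e^t$. Concavity in $h$ is equivalent to $u_{tt}\le u$. Equality holds in the inner region. It also holds in the outer region when $x$ and $y$ have opposite signs, since $|x|+|y|$ is then constant in $t$. When they have the same sign, we may take both positive, and

$$
u_{tt}-u=4\ell'(x+y)\cosh x+4\ell''(x+y)\sinh x=-\frac{4\sinh y}{\sinh^2(x+y)}\le0.
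$$

**Step 4: direction (ii), outer region.** By homogeneity, take $q_0q_1=1$. Let $\sigma=e^{-2|x|}=\min(p_0/p_1,p_1/p_0)$ and $b_n=e^{-(2n+1)|y|}/(2n+1)$. The expansion $\ell(t)=2\sum_{n\ge0}e^{-(2n+1)t}/(2n+1)$ gives

$$
U=\sinh|y|-\tfrac12|p_0-p_1|+b_0-\sum_{n\ge1}(b_{n-1}-b_n)\sigma^n.
$$

The sequence $b_n$ decreases, and each $\sigma^n$ is convex in $p_0$ on either side of $p_0=p_1$. Hence $U$ is concave on these pieces.

**Step 5: direction (ii), inner region.** Again take $q_0q_1=1$, so that $L^2=p_0p_1$. Let $c(s)=\cosh\sqrt s$. Its derivatives are positive, and we evaluate them at $s=L^2$. We have $U=c\cosh y-(p_0+p_1)c'$, so

$$
\frac1{p_1}\frac{\partial^2U}{\partial p_0^2}=(p_1\cosh y-2)c''-(L^2+p_1^2)c'''.\tag{S4}
$$

Put $Y=L\coth(L/2)$. In the inner region, $e^{|x|+|y|}\le\coth(L/2)$. Since $p_1=Le^{-x}$, this gives $p_1e^{|y|}\le Y$. Consequently $p_1\le Y$ and $p_1\cosh y\le Y/2+p_1^2/(2Y)$. After this substitution, the right-hand side of (S4) is affine in $p_1^2\in[0,Y^2]$. We need only verify the two endpoint inequalities

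$$
(Y-2)c''\le(L^2+Y^2)c''',\qquad (Y/2-2)c''\le L^2c'''.\tag{S5}
$$

For the first, substitute

$$
c''=\frac{L\cosh L-\sinh L}{4L^3},\qquad c'''=\frac{(L^2+3)\sinh L-3L\cosh L}{8L^5},\qquad Y=\frac{L\sinh L}{\cosh L-1}.
$$

The result is

$$
\begin{aligned}
4L^3(\cosh L-1)\{(L^2+Y^2)c'''-(Y-2)c''\}&=(\cosh L+2)\sinh L-L(2\cosh L+1)\\
&=\sum_{n\ge1}\frac{4^n-4n}{(2n+1)!}L^{2n+1}\ge0.
\end{aligned}
$$

The second inequality in (S5) is trivial if $Y\le4$. Otherwise, $Y=L+2L/(e^L-1)\le L+2$ gives $Y(Y-4)\le L^2$. This rearranges to $(Y/2-2)(L^2+Y^2)\le(Y-2)L^2$, so the second inequality follows from the first. Hence $U$ is admissible.

**Step 6: conclusion.** For a constant $L_0>0$, apply Lemma S1 to $U(L_0z_1,L_0z_2,z_3,z_4)$. By (S3),

$$
d(P^{\overline a},P^{\overline a^*})-L_0\,d(P^0,P^1)\le U(L_0,L_0,1,1)=e^{-L_0}.
$$

Taking $L_0=\log(1/\delta)$ gives (3). $\square$

### A.3 Proof of Theorem 2

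We integrate a family of Burkholder's weak-type functions over a scale parameter, a device described in Osękowski (2012). All expectations in this proof are under $P^{\overline a}$. For $\kappa>0$, put

$$
\mu=\kappa\,\frac{\min(p^0,p^1)}{p^{\overline a}}-1,\qquad\xi=\kappa-1.
$$

Assumption 2 gives $\mathrm E\mu\ge\xi-\kappa\delta$.

**Step 1: second moments.** For $\rho>0$, define the continuous function

$$
w_\rho(u,v)=\begin{cases}(u+\rho)(v+\rho),&\max(|u|,|v|)\le\rho,\\2\rho\{\min(u,v)+\rho\},&\text{otherwise}.\end{cases}
$$

For $|v|\le\rho$, its successive slopes in $u$ are $2\rho$, $v+\rho$, and $0$. For $|v|>\rho$, they are $2\rho$ and $0$. So $w_\rho$ is nondecreasing and concave in each variable. It follows that $z_3\,w_\rho(\kappa z_1/z_3-1,\kappa z_2/z_3-1)$ is admissible: the case $i=0$ of (S1) is concavity in $v$, and the case $i=1$ has the form $hf(1/h)$ with $f$ concave.

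Lemma S1 and monotonicity give $\mathrm Ew_\rho(\mu,\mu)\le w_\rho(\xi,\xi)$. Since $w_\rho(u,u)=\rho^2+2\rho u+\min(u^2,\rho^2)$,

$$
\mathrm E\min(\mu^2,\rho^2)\le\xi^2+2\rho\kappa\delta.\tag{S6}
$$

By (2), $\mathrm E(\mu+1)^2\le\kappa^2\int p^0p^1/p^{\overline a}=\kappa^2$. Hence

$$
\mathrm E\mu^2\le\xi^2+2\kappa\delta.\tag{S7}
$$

**Step 2: integration over $\rho$.** For $0<r\le1$,

$$
2|\mu|\le r+\mu^2+\int_r^1\min(\mu^2,\rho^2)\,\frac{d\rho}{\rho^2}.
$$

Indeed, the right-hand side equals $r+\mu^2/r$, $2|\mu|$, or $1+\mu^2$ according as $|\mu|\le r$, $r\le|\mu|\le1$, or $|\mu|\ge1$. By (S6) and (S7), $2\mathrm E|\mu|\le r+\xi^2/r+2\kappa\delta\log(e/r)$. For any event $B$ and arm $b$, it follows that

$$
P^{\overline a}(B)-\kappa P^b(B)\le\mathrm E\max(-\mu,0)=\frac{\mathrm E|\mu|-\mathrm E\mu}2\le\frac{(r-\xi)^2}{4r}+\kappa\delta_r.
$$

**Step 3: optimization.** Let $\alpha=P^b(B)$. If $z_r<1$, choose $\kappa=1+r-2rz_r>0$ to obtain $P^{\overline a}(B)\le z_r+rz_r(1-z_r)$. If $z_r=1$, this inequality is trivial. This proves the first claim, and applying it to the endpoint and its complement gives (4).

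Finally, $P^{\overline a}(B)-P^b(B)\le\delta_r+rz_r(1-z_r)$. For $\delta\le1/2$, take $r=2\delta$ and use $z_r(1-z_r)\le1/4$. For $\delta>1/2$, take $r=1$ and use $z_1\ge\delta$. These choices give (5). $\square$

### A.4 Proof of Theorem 3

**Step 1: the trial.** Let $t^*=4$, and choose $m_0,m_1>0$ with $m_0+m_1=1-\delta$. Put $S_1=m_0m_1$ and $z=m_0+\delta$, and let $0<\eta<S_1$. A fraction $\delta$ of patients are *responders*, who belong to branch $a$ under treatment $a$. The others have the same trajectory under both treatments, and a mass $m_b$ of them belongs to branch $b$. All random choices below are independent.

- During $(0,1)$, each patient in branch 0 enters E at a uniform time.
- During $(1,2)$, each patient in branch 1 enters M at a uniform time, except that with probability $\eta$ the patient stays in O permanently. The resulting factor $1-\eta$ cancels from all later hazards, and we omit it from the masses.
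- During $(2,3)$, the nonresponders of branch $b$ leave their state at uniform times, so that their remaining mass $S$ falls linearly from $m_b$ to $\eta^2$. A departure at level $S$ is a death with probability $\theta_b(S)$. Otherwise it is the second intermediate event, after which nothing happens. Responders do not move.
- During $(3,4)$, patients still in their first intermediate state die at a uniform time. They do so with probability $1/2$ if they are nonresponders, and with probability $\pi_b$ if they are responders in branch $b$.

For a function $\theta$ chosen below, set

$$
\theta_b(S)=\begin{cases}1-b,&S>S_1,\\ \theta(S),&\eta<S\le S_1,\\ 1,&S\le\eta.\end{cases}
$$

Only responders have different potential trajectories. Every risk set retains a positive mass of nonresponders, and nonresponders make every transition that responders make. Hence Assumption 1 holds. All probabilities below are limits as $\eta\to0$. If $\alpha$ denotes the mass of nonresponders who die, then $F^b=\alpha+\pi_b\delta$.

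**Step 2: the hypothetical laws.** During $(2,3)$, the total exit hazard in branch $b$ is $|dS|/(S+\delta)$ in arm $b$ and $|dS|/S$ in the other arm. The regime $\overline a$ takes ED and ME from arm 1, and it takes EM and MD from arm 0. In both branches, its hazards of death and of the second event are therefore

$$
\theta_b\,\frac{|dS|}{S}\qquad\text{and}\qquad(1-\theta_b)\,\frac{|dS|}{S+\delta}.\tag{S8}
$$

Under $\overline1-\overline a$, the two denominators are exchanged.

The hazard of OM is the same in both arms, so the initial branch masses are determined by the hazard of OE. They are $(m_0+\delta,m_1)=(z,1-z)$ under $\overline a$ and $(m_0,m_1+\delta)$ under $\overline1-\overline a$.

While $S>S_1$, the mass at risk under $\overline a$ is proportional to $S$ in branch 0 and to $S+\delta$ in branch 1. Note that $S_1+\delta=(m_0+\delta)(m_1+\delta)$. At level $S_1$, a mass $z^2$ has therefore died under $\overline a$, and $z(1-z)$ remains at risk in each branch. Under $\overline1-\overline a$, a mass $m_0^2$ has died, and $m_0(m_1+\delta)$ remains in each branch.

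**Step 3: proof of part (1).** Take $m_0=m_1=(1-\delta)/2$ and $\theta=1/2$. By Step 2 and (S8), the mass at risk for $\eta<S\le S_1$ is $\sqrt{S(S+\delta)}$ in each branch under each of the two regimes. It is $O(\sqrt\eta)$ at $S=\eta$, so later events are negligible. Therefore

$$
\begin{aligned}
F^{\overline a}-F^{\overline1-\overline a}&=z^2-m_0^2+\int_0^{S_1}\sqrt{S(S+\delta)}\Big(\frac1S-\frac1{S+\delta}\Big)dS\\
&=\delta+2\delta\log\frac{\sqrt{S_1}+\sqrt{S_1+\delta}}{\sqrt\delta}=\delta\log(e/\delta),
\end{aligned}
$$

since $\sqrt{S_1}+\sqrt{S_1+\delta}=1$. The total effect $(\pi_1-\pi_0)\delta$ can take any value in $[-\delta,\delta]$.

**Step 4: the upper bound in part (2), and part (3).** Take $\theta(S)=S/(2S+\delta)$ and put $r=\delta/(2S_1+\delta)$. For $\eta<S\le S_1$, the two hazards in (S8) are equal, and the mass at risk under $\overline a$ is proportional to $2S+\delta$. In each branch it falls from $z(1-z)$ to $rz(1-z)$, and half of the departures are deaths. All but a fraction $\eta$ of the remainder dies while $S\le\eta$. Thus

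$$
F^{\overline a}=z^2+(1-r)z(1-z)+2rz(1-z)=z+rz(1-z).
$$

The mass of nonresponders who actually die is

$$
\alpha=m_0-S_1+2\int_0^{S_1}\frac{S\,dS}{2S+\delta}=m_0-\frac\delta2\log\frac1r.
$$

Hence $z=\alpha+\delta_r$ and $F^{\overline a}\ge R_\delta(\alpha)$. If $\min(\pi_0,\pi_1)=0$, then $\alpha=\min(F^0,F^1)$, and Theorem 2 forces equality.

As $m_0$ runs from $0$ to $1-\delta$, the value of $\alpha$ varies continuously from $0$ to $1-\delta$. Choosing $m_0$, $\pi_0$, and $\pi_1$ therefore gives every prescribed pair with $\min(F^0,F^1)\le1-\delta$, the endpoints being limits. If the prescribed minimum $\alpha$ exceeds $1-\delta$, the upper bound is 1. It is approached by the same construction with $1-\alpha$ in place of $\delta$ and $m_1\to0$, and the case $\alpha=1$ is a further limit.

For part (3), set $\pi_0=\pi_1=0$, so that no time of death depends on treatment. If $\delta\le1/2$, let $m_0\to1/2-\delta$, which gives $z=1/2$ and $r=2\delta$. If $\delta>1/2$, let $m_0\to0$, which gives $z=\delta$ and $r=1$. In both cases, $F^{\overline a}-F^0=\delta_r+rz(1-z)=\Psi(\delta)$.

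**Step 5: the lower bound in part (2).** Let branch 1 enter E during $(0,1)$ and branch 0 enter M during $(1,2)$. Let $\theta_b$ be the probability that a departure is nonfatal, and let $\pi_b$ be the probability that a responder survives. Under the same regime, the initial branch masses are unchanged and (S8) holds with the two exits interchanged. Step 4 then applies to the probability of survival. $\square$

### A.5 Proofs of Corollaries 1 and 2

**Corollary 1.** A Shapley effect is an average of contrasts, so Theorem 1 gives the first bound. For the other two, index regimes by their sets of treated transitions. Let $\mathcal C$ be disjoint from $\mathcal S$, and put $\mathcal T=\mathcal S\cup\mathcal C$. By (1), $p^{\mathcal S}p^{\mathcal C}=p^0p^{\mathcal T}$, so

$$
p^{\mathcal T}-p^{\mathcal C}-p^{\mathcal S}+p^0\le\big(\sqrt{p^{\mathcal T}}-\sqrt{p^0}\big)^2.\tag{S9}
$$

We bound the right-hand side by the Pythagorean argument of Bar-Yossef et al. (2004). By (2),

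$$
\sqrt{p^0p^{\mathcal T}}+\sqrt{p^1p^{\mathcal E\setminus\mathcal T}}\ge2\sqrt{p^0p^1}\ge2\min(p^0,p^1).
$$

Hence $\int\sqrt{p^0p^{\mathcal T}}\ge1-2\delta$, and the right-hand side of (S9) integrates to at most $4\delta$. The left-hand side integrates to zero. Integrating over the endpoint and over its complement gives

$$
|F^{\mathcal S\cup\mathcal C}-F^{\mathcal C}-\tau^{\mathcal S}(0)|\le4\delta.
$$

Averaging over $\mathcal C$ gives the second bound, and $\mathcal C=\mathcal E\setminus\mathcal S$ gives the third. In particular, $|\phi^{\mathcal S}|\le\Psi(\delta)+4\delta$.

With two groups, $2\phi^{\mathcal S}=(F^1-F^0)+(F^{\mathcal S}-F^{\mathcal E\setminus\mathcal S})$. By Theorems 1 and 3, the supremum of its absolute value is $\delta+\delta\log(e/\delta)$. This also supplies the lower bound for general partitions. $\square$

**Corollary 2.** Let $Q$, with density $q$, take its hazards from $\widetilde P^1$ where $a_{kg}=1$ and from $P^1$ elsewhere. Put $\omega=p^{\overline a}/p^1\le C$. By (1), $\widetilde p^{\overline a}=\omega q$. For an event $B$, let $B_s=B\cap\{\omega>s\}$. Then

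$$
P^{\overline a}(B)-\widetilde P^{\overline a}(B)=\int_0^C\{P^1(B_s)-Q(B_s)\}\,ds.
$$

Apply Theorem 2 to the pair $(P^1,\widetilde P^1)$ and the complement of $B_s$. Since $1-z_r\le P^1(B_s)$, the integrand is at most $\varepsilon+(\varepsilon/2)\log(1/r)+rP^1(B_s)$. Also, $\int_0^CP^1(B_s)\,ds=P^{\overline a}(B)\le1$. Taking $r=C\varepsilon/2$ proves the bound.

For the last claim, take a trial from part (3) of Theorem 3 with $\delta=C\varepsilon$. Give both $P^0$ and $P^1$ its control hazards, and give $\widetilde P^1$ its treated hazards. If $C>1$, add an earlier period and a new initial state. In that period, O is entered at a uniform time with probability $1-\eta$ under $P^0$ and with probability $1/C$ under $P^1$ and $\widetilde P^1$. Assign this transition to arm 0.

For small $\eta$, we have $p^{\overline a}=p^0\le Cp^1$ and $d(P^1,\widetilde P^1)\le\varepsilon$. The bias in the incidence of death approaches $\Psi(C\varepsilon)$, which is the stated bound minus $C\varepsilon\log2$. $\square$
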